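# What Learned Start Distances Are Worth in Uninformed Real-Time Search: A Factor of Two on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

FALCONS learns estimates of start distances (g-values) in order to converge faster than LRTA\*. We ask how much this can gain when the agent starts with no knowledge. We consider undirected unit-cost state spaces with zero initial values, and count trials and moves until the h-value of the start is exact. We first show that the two tables of FALCONS are truncations of a single table. On a tree with $n$ states and the goal at distance $D\ge2$, LRTA\* needs exactly $D$ trials and FALCONS exactly $\lceil D/2\rceil+1$. Up to an additive $O(n)$, FALCONS makes between half and twice as many moves as LRTA\* on trees, and both factors are tight. With the same updates, no always-terminating rule that ranks successors by their g- and h-values beats the factor one half on trees. Rounding f-values down to the parity of $D$ removes the slowdown and comes within $D^2/4+O(n)$ moves of the best such rule. With cycles and suitable tie-breaking orders, FALCONS can be faster than LRTA\* by a factor $\Omega(\sqrt n)$.

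---

1. $s:=s_{start}$.
2. Let $s'$ be a successor $t$ of $s$ that minimizes $\rho(f(t))$, where $f(t):=\max(g(t)+h(t),\,h(s_{start}))$.
   Resolve ties by the smallest $c(s,t)+h(t)$ **[TB]**, then by a fixed ordering of the successors of $s$ **[TB2]**.
3. If $s\ne s_{start}$: $g(s):=\max\big(g(s),\ \min_{t\in pred(s)}(g(t)+c(t,s)),\ \max_{t\in succ(s)}(g(t)-c(s,t))\big)$. **[G-UPDATE]**
   If $s\ne s_{goal}$: $h(s):=\max\big(h(s),\ \min_{t\in succ(s)}(c(s,t)+h(t)),\ \max_{t\in pred(s)}(h(t)-c(t,s))\big)$. **[H-UPDATE]**
4. If $s=s_{goal}$, end the trial. Otherwise set $s:=s'$ and return to Step 2.

Figure 1: $\rho$-FALCONS, for a non-decreasing function $\rho$. FALCONS is the case $\rho(f)=f$.

---

## 1 Introduction

FALCONS (Furcy & Koenig 2000a) learns g-values alongside the h-values of LRTA\* (Korf 1990) and moves to a successor with the smallest f-value. The accompanying report (Furcy & Koenig 2000b) proves termination and convergence twice, with and without G-UPDATE. Its experimental domains are all undirected with unit costs, and each is also run with the Zero heuristic. In that setting, FALCONS without G-UPDATE is exactly LRTA\*, so any speedup comes from learning the g-values. How large can that speedup be, and does FALCONS obtain all of it?

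We answer both questions for trees, and for tree-shaped dead ends attached to a shortest path in any undirected unit-cost space. The main observation is that the g- and h-values of a state are equal until one of them becomes exact. A sweep through a distant dead end therefore raises $h$ by two and $g+h$ by four. As a result, FALCONS sweeps it half as often as LRTA\*, and no always-terminating ranking of successors sweeps it substantially less often. Near the start, however, FALCONS turns back over f-differences of one, which can double its travel. Rounding the f-values prevents this.

The evidence for the speedup of FALCONS and its extension eFALCONS (Furcy & Koenig 2001) is experimental. Koenig & Simmons (1993) give worst-case bounds for reaching the goal with zero-initialized values. Sturtevant, Bulitko, & Björnsson (2010) bound the necessary amount of learning from below, and Sturtevant & Bulitko (2016) turn such bounds into bounds on revisits. In our setting, that approach shows that $h(s)$ must reach $D$ minus the start distance of $s$. We use this fact, but it says nothing about distant states, where the factor of two arises. We know of no earlier exact analysis of the speedup.

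Our lower bounds concern the updates of Figure 1. They do not cover methods that backtrack after an update (Shue & Zamani 1993) or learn start distances from paths already found (Sturtevant, Bulitko, & Björnsson 2010). We do not treat informed heuristics. Section 2 describes the setting, and Section 3 contains the results and proofs.

## 2 Setup

### 2.1 Rules

We compare three instances of Figure 1.

- **LRTA\*** has constant $\rho$. FALCONS without G-UPDATE makes the same moves under unit costs and zero initial values, since $f$ is then a non-decreasing function of $h$.
- **FALCONS** has $\rho(f)=f$.
- **Rounded FALCONS** has $\rho(f)$ equal to the largest integer at most $f$ with the parity of $D$, the distance from start to goal.

On a tree, the parity of $D$ need not be supplied. The first trial is the same depth-first traversal for every $\rho$, and its length has that parity.

A **ranking rule** replaces Step 2 and keeps Step 3. For each value of $h(s_{start})$, it fixes a total preorder on pairs $(g,h)$. It moves to a successor with a least pair and resolves ties by TB2.

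A ranking rule is **complete** if it keeps the termination guarantee of FALCONS. That is, its trials end in every finite unit-cost space, directed or not, with finite goal distances, for all admissible integer initial values and all orderings.

### 2.2 Runs

Values are kept from one trial to the next. A **run** ends with the first trial after which $h(s_{start})=D$. This equality is what certifies optimality in the convergence proof of Furcy & Koenig (2000b). Their experiments stop at the first trial that changes no value. For the three algorithms on trees, that criterion adds at most three trials of $D$ moves each (Lemma 10).

## 3 Theoretical Results

### 3.1 Definitions

The space has $n$ states. The start and goal distances of $s$ are $sd(s)$ and $gd(s)$.

**D1** A move is *greedy* if it goes to a successor with the smallest h-value.

**D2** A successor-selection rule is *conservative* if it moves greedily whenever $g(t)=h(t)$ for all successors $t$. Its other choices are arbitrary and may use full knowledge of the space. Step 3 is unchanged.

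**D3** A *dead end* is a set $B$ of states that induces a tree, contains neither start nor goal, and is joined to the other states by one edge $wx$, with $w\in B$ and $x\ne s_{goal}$. We call $w$ its *top* and $x$ its *mouth*. We root $B$ at $w$ and regard $x$ as the parent of $w$. The subtree $B_v$ rooted at $v\in B$ is again a dead end. Both $sd$ and $gd$ increase by one from parent to child.

**D4** An *entry* into $v\in B$ is a move to $v$ from its parent, and an *exit* is the reverse move. An *excursion* lasts from an entry to the next exit. Its *level* is the value of $h(v)$ at the entry.

**D5** A state $s$ is *saturated* if $h(s)\ge sd(s)$. A dead end is *tidy* if each of its unsaturated states, other than the top, has the same h-value as its parent.

### 3.2 Notation

We write $a^+:=\max(a,0)$ and $K:=\lceil D/2\rceil+1$.

**Dead ends.** For $v$ in a dead end whose mouth $x$ lies on a shortest path from start to goal, let
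$$\lambda(v):=gd(x),\qquad \mu(v):=\min\big(\lambda(v),\ \max(D/2,\ D-sd(v))\big).$$
Since $\lambda(v)\le D$, we have $\lambda(v)/2\le\mu(v)\le\lambda(v)$. Let $N(v)$ be the number of entries into $v$ plus exits from $v$ during a run.

**Trees.** The *spine* is the path $x_0=s_{start},x_1,\dots,x_D=s_{goal}$. Moves along it are *forward* or *backward*. The level of a forward move is the h-value of its target. A subscript $k$, as in $h_k$, denotes values at the end of trial $k$, with $k=0$ for the initial values.

### 3.3 Assumptions

**A1** The space is a finite connected undirected graph without loops.

**A2** All action costs are one.

**A3** All initial g- and h-values are zero.

**A4** $D\ge2$.

**A5** The graph is a tree.

We assume A1–4 throughout, except where completeness requires other spaces. A5 is used only where stated. All results except Theorem 6 hold for every choice of the TB2 orderings.

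### 3.4 Proofs

We first reduce the two tables to one (Theorem 1). We then count moves in dead ends (Theorem 2), and trials and moves on trees (Theorems 3 and 4). Finally, we show that the factors are tight (Theorem 5) and that A5 is needed (Theorem 6).

Let $u$ be an auxiliary table, initially zero. Whenever Step 3 is executed at a state $s$, including the start and the goal, set
$$u(s):=\min_{t\in succ(s)}(c(s,t)+u(t)).$$
This is the goal-free LRTA\* update used for terrain coverage (Koenig, Szymanski, & Liu 2001).

**Theorem 1 (One table)**
*Under A1 and A3, with any symmetric positive costs and any choice of successors, at all times*
$$g=\min(u,sd)\qquad\text{and}\qquad h=\min(u,gd).$$

**Proof:** We use induction on the updates, with the additional invariant that $|u(s)-u(t)|\le c(s,t)$ on every edge. The new $u(s)$ is at least the old one, and at most $c(s,t)+u(t)$ for each neighbor $t$. So the invariant is preserved.

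The function $\min(u,gd)$ satisfies the same inequalities. Hence the second term of H-UPDATE is at least $h(s)$, and the third is at most $h(s)$. For $s\ne s_{goal}$, the new value is therefore
$$\min_t\min\big(c(s,t)+u(t),\ c(s,t)+gd(t)\big)=\min(u_{new}(s),gd(s)).$$
At the goal, $h$ and $\min(u,gd)$ both stay zero. The proof for $g$ exchanges the start and the goal. ■

**Corollary 1**
*Under A1–4, for any choice of successors:*

1. *Each of $u,g,h$ never decreases and differs by at most one between neighbors. H-UPDATE sets $h(s)$ to one plus the smallest neighboring h-value.*
2. *If $h(s)<gd(s)$, then $u(s)=h(s)$. If $g(s)<sd(s)$, then $u(s)=g(s)$.*
3. *Always $h(s_{start})\le sd(s)+h(s)$. If $s$ is saturated, then $g(s)=sd(s)$ and $f(s)=sd(s)+h(s)$.*
4. *If $u\le gd$ or $u\le sd$ holds at the mouth of a dead end, the same inequality holds throughout the dead end.*
5. *A greedy entry at level $\ell$ sets both $h$ and $u$ of the parent to $\ell+1$.*

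**Proof:** Parts 1–4 follow directly from Theorem 1 and its invariant. For Part 5, let $p$ be the parent and $v$ the child. Greediness gives $\ell\le gd(p)-1<gd(v)$, so $u(v)=\ell$. After the update, $\ell+1=h(p)\le u(p)\le u(v)+1$. ■

We use Parts 1–3 without further comment.

**Lemma 1**
*Under A1–4, every complete ranking rule is conservative.*

**Proof:** The value $h(s_{start})=0$ occurs only at the first selection, when all values are zero. It therefore suffices to show that $(\ell,\ell)$ is ranked strictly before $(\ell+1,\ell+1)$ for every $\ell\ge0$ and every value $H\ge1$ of $h(s_{start})$.

Suppose this fails for some $H$ and $\ell$, and let $m:=H+\ell$. Take a directed path $s_{start}=y_0\to\dots\to y_m\to p$, an undirected triangle $p,q,z$, and a directed path of $\ell+1$ actions from $z$ to the goal. Give $p$ and $q$ the pair $(\ell+1,\ell+1)$, and give $z$ the pair $(\ell,\ell)$. Let $h(y_i):=(H-i)^+$, and let all other values be zero. These values are admissible.

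The agent reaches $p$ by forced moves, with $h(s_{start})=H$ and $h(y_m)=\ell+2$. Step 3 then changes nothing at $p$ or $q$. If both orderings put $z$ last, the agent alternates between $p$ and $q$ forever. This contradicts completeness. ■

The next proof adapts the argument of Furcy & Koenig (2000b).

**Lemma 2**
*Every $\rho$-FALCONS is a complete ranking rule. Under A1–4, its run ends.*

**Proof:** Step 3 never decreases a value and preserves admissibility (Furcy & Koenig 2000b, Lemmata 1 and 2). Integer values therefore stop changing. From then on, each visited state $s\ne s_{goal}$ has a successor $z$ with $h(z)\le h(s)-1$. Also $g(z)\le g(s)+1$, by G-UPDATE or, at the start, by admissibility. Thus $f(z)\le f(s)$, and the pair $(\rho(f),h)$ decreases lexicographically with every move. So every trial ends.

In a trial without changes, $\rho(f)$ begins at its least possible value and hence stays constant. Then $h$ falls with every move, which gives $h(s_{start})\ge D$. ■

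**Lemma 3**
*Suppose $\rho$-FALCONS moves from $s$ to $y$ although a neighbor $z$ of $s$ has $h(z)<h(y)$. Then $\rho(f(y))<\rho(f(z))$, $f(z)=g(z)+h(z)$, $h(z)=h(y)-1$, and $g(z)=g(y)+2$. Moreover, the move is one of the following:*

- *a **retreat**, with $g(y)=sd(y)=sd(s)-1$ and $g(z)=sd(z)=sd(s)+1$;*
- *a **detour**, with $u(y)<sd(y)$, $u(z)>gd(z)$, and $h(y)=gd(s)$.*

**Proof:** TB favors $z$, so $\rho(f(y))<\rho(f(z))$. Hence $f(z)>f(y)\ge h(s_{start})$, and $f(z)=g(z)+h(z)>g(y)+h(y)$. This gives
$$1\le h(y)-h(z)<g(z)-g(y)\le2,$$
which proves the first assertions. Since they apply to every such $z$, the value $h(z)$ is the smallest among the neighbors.

Case (i): $g(y)=sd(y)$. Then $sd(y)+2=g(z)\le sd(z)\le sd(s)+1\le sd(y)+2$, and the move is a retreat.

Case (ii): $g(y)<sd(y)$. Then $u(y)=g(y)$ and $u(z)\ge u(y)+2>h(z)$. Thus $h(z)=gd(z)\ge gd(s)-1$. The smallest neighboring h-value is at most $gd(s)-1$, so the move is a detour. ■

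**Lemma 4**
*Suppose all states of a dead end have h-value $\ell$, and all moves of an excursion into it are greedy, including the entry. Then the excursion enters each state once and leaves all h-values at $\ell+2$.*

**Proof:** We use induction on the height. The mouth has value $\ell+1$ throughout. While some child of the top has value $\ell$, the agent enters such a child and returns with its subtree at $\ell+2$. It then exits, setting the top to $\ell+2$. ■

**Lemma 5**
*Suppose $\rho$-FALCONS greedily enters the top $w$ of a tidy dead end $B$ at level $\ell$. Then:*

1. *Every entry into a state $v$ during this excursion is greedy and finds $B_v$ tidy.*
2. *Children of $w$ are entered at levels at most $\ell+1$, and at level $\ell$ if they are unsaturated.*
3. *Either the exit is greedy and sets $h(w)=\ell+2$, or it is a retreat and sets $h(w)=\ell+1$. A retreat requires $\ell>sd(w)$.*
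4. *$B$ is tidy afterwards.*

**Proof:** We use induction on the height. By Corollary 1(4,5), $u\le gd$, and hence $u=h$, on $B$ and its mouth throughout the excursion. So no detour occurs. An entry cannot be a retreat, so all entries are greedy. The subtree of each child is tidy at first, and by induction it is tidy after each of its excursions. This proves Part 1.

The mouth has value $\ell+1$, which bounds the levels of the children. A child that is unsaturated at some moment was unsaturated at the entry into $w$, and so had value $\ell$ then. By induction, each of its excursions up to that moment has added two. Its value is therefore $\ell$ or $\ell+2$. This proves Part 2.

Case (i): The exit is greedy. All children then have value at least $\ell+1$. The unsaturated ones have value $\ell+2$, which is the new $h(w)$.

Case (ii): The exit is a retreat. Some child $z$ has $sd(w)+1=g(z)\le h(z)=\ell$. All children have value at least $\ell$, so all are saturated. The new $h(w)$ is $\ell+1$.

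In both cases $B$ is tidy. ■

Let $\varphi(v,\ell):=\ell+\min(\ell,sd(v))$.

**Lemma 6**
*In the situation of Lemma 5, suppose FALCONS or rounded FALCONS enters $v\in B$ at level $m$. Then $m\le\ell$ and $\rho(\varphi(v,m))\le\rho(\varphi(w,\ell))$.*

**Proof:** By Lemma 5(1), it suffices to treat a child $v$ of $w$. If $v$ is unsaturated, then $m=\ell\le sd(w)$, and both values of $\varphi$ are $2\ell$.

Otherwise $sd(w)+1\le m\le\ell+1$, so the mouth $x$ is also saturated. Thus
$$f(x)=sd(w)+\ell=\varphi(w,\ell),\qquad f(v)=sd(w)+1+m=\varphi(v,m).$$
The agent preferred $v$ to $x$, so $\rho(f(v))\le\rho(f(x))$. Both rules satisfy $\rho(a+2)>\rho(a)$, which excludes $m=\ell+1$. ■

**Lemma 7**
*Suppose rounded FALCONS moves greedily from $p$ to $v$, where $sd(v)=sd(p)+1$, and next returns to $p$ from $v$. If the return is greedy or $p$ is saturated, then $\rho(sd(v)+h(v))$ has increased by two.*

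**Proof:** Let $\ell$ be the value of $h(v)$ at the first move, so that $h(p)=\ell+1$. A greedy return sets $h(v)=\ell+2$. Otherwise the return is a retreat and sets $h(v)=\ell+1$. Lemma 3 then gives
$$\rho(sd(v)+\ell)=\rho(f(p))<\rho(f(z))=\rho(sd(v)+\ell+1).\qquad■$$

**Theorem 2 (Dead ends)**
*Under A1–4, let $v$ lie in a dead end whose mouth is on a shortest path from start to goal. Write $\lambda=\lambda(v)$, $\mu=\mu(v)$ and $d=sd(v)$. At the end of a run:*

1. *For LRTA\*, $|N(v)-\lambda|\le1$.*
2. *For every conservative rule, $N(v)\ge h(v)\ge\mu-3$.*
3. *For FALCONS, $N(v)\le\mu+(\mu-d)^++4$.*
4. *For rounded FALCONS, $N(v)\le\mu+6$.*

Rounded FALCONS is thus within nine moves of the best conservative rule at every such state. FALCONS is within seven whenever $d\ge D/2$.

**Proof:** Let $B$ be the dead end, with top $w$ and mouth $x$. At the end of the run, $h(s)\ge D-sd(s)$ for all states $s$.

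**1.** By Lemma 4, $N(v)$ equals the final $h(w)$, which is at least $\lambda-1$. Greedy entries into $w$ have level at most $\lambda-1$, so the final $h(w)$ is at most $\lambda+1$.

**2.** During an excursion into $v$ at level $\ell$, the parent has value at most $\ell+1$. So each excursion adds at most two to $h(v)$, and $N(v)\ge h(v)$.

Let $t:=\min(\lambda,\lfloor D/2\rfloor)$. Since $\mu\le\max(D-d,\ t+1/2)$, it remains to show that $h(v)\ge t-2$. This is immediate if $d\le D-t+1$. Otherwise, let $b$ be the state on the path from $w$ to $v$ with $sd(b)=D-t+2$. Its parent $a$ lies in $B$, because $sd(w)\le D-t+1$.

Consider an entry into $b$ at level $\ell\le t-2$. Then $u(b)=\ell$, so every neighbor of $a$ has $u\le t$. These neighbors also have $sd\ge D-t\ge t$ and $gd\ge\lambda\ge t$. By Theorem 1 they all have $g=h$, so the entry is greedy. By Corollary 1(4,5), $g=h=u$ on $B_b\cup\{a\}$ during the excursion, so all of its moves are greedy.

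By Lemma 4, these excursions have levels $0,2,4,\dots$, and each leaves $h(v)=h(b)$. The final $h(b)$ is at least $t-2$, so $h(v)$ also reaches $t-2$.

**3 and 4.** We first show that at most one entry into $w$ is non-greedy, that it is the last entry, and that its excursion adds at most two to $N(v)$.

The first non-greedy entry is a detour, so $h(w)=\lambda<sd(w)$. All states of $B$ are then unsaturated. By Lemma 5, $B$ is tidy, so $h=\lambda$ on $B\cup\{x\}$. A child of $w$ with value $\lambda$ can only be entered greedily. By Lemmata 5 and 6, its excursion enters states only at level $\lambda$ and raises each to $\lambda+2$. Lemma 3 then forbids entering that child again during this excursion, since $h(x)=\lambda$. The first update at $w$ sets $h(w)=\lambda+1>gd(x)$, so $w$ is never entered again.

Now consider a greedy entry into $w$. Its level $\ell$ is at most $\lambda-1$, so $\varphi(w,\ell)\le D$. By Lemma 6, each resulting entry into $v$ has a level $m\le\lambda-1$ with
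$$\rho(\min(2m,\ m+d))\le\rho(D).$$

For FALCONS this gives $m\le\mu$. Successive levels increase, and by Lemma 5(3) they increase by two from any level at most $d$. So there are at most $\min(\mu,d)/2+1+(\mu-d)^+$ such entries.

For rounded FALCONS it gives $m\le\mu+1$, so $\rho(d+m)\in[d-1,\ d+\mu+1]$. By Lemma 5(3), every retreat goes to a saturated parent. Lemma 7 therefore allows at most $\mu/2+2$ such entries.

Doubling these counts and adding two proves both bounds. ■

We now turn to the spine of a tree.

**Lemma 8**
*Under A1–5, for every $\rho$ and $k$:*

1. *Forward moves are greedy, and $h_k(x_j)\ge\min(k,D-j)$.*
2. *Trial $k$ has no backward move from any $x_j$ with $j\ge k-1$.*
3. *If $k-2\le j\le D-k$, then $u_k(x_j)\le k$.*

**Proof:** A forward move from $x_j$ is not a retreat. It is not a detour either, since $h(x_{j+1})<gd(x_j)$. The last move from $x_j$ in each trial is forward, so $h_k(x_j)\ge1+h_{k-1}(x_{j+1})$. Part 1 follows.

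We prove Parts 2 and 3 by induction on $k$, the case $k=0$ being trivial. Suppose Part 2 fails in trial $k$, and consider the first offending move, from $x_j$. So far the trial has made one forward move to $x_j$ and none to $x_{j+1}$. By Part 1, $h(x_{j-1})\ge1+\min(k-1,D-j)$.

Case (i): $j>D-k$. Then $h(x_{j-1})\ge D-j+1\ge h(x_{j+1})+2$, contrary to Lemma 3.

Case (ii): $j\le D-k$. Then $h(x_{j-1})\ge k$, while $u(x_{j+1})\le k-1$ by induction. Lemma 3 gives
$$g(x_{j+1})=g(x_{j-1})+2\ge\min(k,j-1)+2\ge k,$$
contrary to $g\le u$.

This proves Part 2. For $j$ as in Part 3, trial $k$ therefore has exactly one forward move from $x_j$. Hence $u_k(x_j)\le1+u_{k-1}(x_{j+1})\le k$. ■

**Lemma 9**
*Under A1–5, if $1\le i\le\min(k-1,D/2)$, then*
$$\rho(h_k(x_0))\ge\rho\big(i+\min(k-1,D-i)\big).$$

**Proof:** By Lemma 8(1), $x_0,\dots,x_i$ are saturated throughout trial $k$. Let $F_j:=j+h_k(x_j)$. At the last move from $x_j$ in that trial, $h(x_{j+1})=h_k(x_j)-1$, and $x_{j-1}$ is not visited afterwards.

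For $1\le j<i$, this move compares $f(x_{j+1})=F_j$ with $f(x_{j-1})=F_{j-1}$. So $\rho(F_j)\le\rho(F_{j-1})$. Finally, $F_0=h_k(x_0)$ and $F_{i-1}\ge i+h_{k-1}(x_i)$, and Lemma 8(1) completes the proof. ■

**Theorem 3 (Trials on trees)**
*Under A1–5, a run of LRTA\* has exactly $D$ trials. A run of FALCONS or rounded FALCONS has exactly $K=\lceil D/2\rceil+1$ trials, and no $\rho$-FALCONS has fewer.*

**Proof:** For LRTA\*, we show by induction that $h_k(x_j)=\min(k,D-j)$. When it first reaches $x_j$ in trial $k$, with $0<j<D$, we have $h(x_{j-1})=1+\min(k-1,D-j)>h(x_{j+1})$. So it never moves backward, and $h_k(x_j)=1+h_{k-1}(x_{j+1})$ for all $j<D$. The run therefore has $D$ trials.

For any $\rho$, we have $h_1(x_0)\le1<D$ by Lemma 8(3). For $2\le k<K$, the same lemma gives
$$h_k(x_0)\le k-2+u_k(x_{k-2})\le2k-2<D.$$

For FALCONS and rounded FALCONS, apply Lemma 9 with $k=K$ and $i=\lfloor D/2\rfloor$. It gives $h_K(x_0)\ge\rho(h_K(x_0))\ge\rho(D)=D$. ■

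**Lemma 10**
*Under A1–5, for each of the three algorithms, every trial after the run follows the spine and changes no h-value. For FALCONS and rounded FALCONS, no g-value changes after trial $K+2$.*

**Proof:** After the run, $h$ is exact on the spine. At the run's last move from $x_j$, the smallest neighboring h-value was thus $h(x_{j+1})=D-j-1$. Every neighbor with this value had $f=D$. For $j\ge1$ this holds because $h(x_0)=D$ already, and for $j=0$ because those neighbors are saturated. So $x_{j+1}$ precedes them under TB2. From then on it has the least possible f-value, and no h-value decreases. It is therefore chosen every time.

Now consider FALCONS or rounded FALCONS. Lemma 9 with $i=k-1$ gives
$$h_k(x_0)\ge2k-3\qquad(2\le k<K).\tag{1}$$

*Claim 1: An entry from $x_j$ into a dead end in trial $k$ has a level $\ell$ with $k-4\le\ell\le D-j$.*

The upper bound follows from Lemma 3, and $k\le K$ by the first paragraph. Suppose $\ell\le k-5$. Then $h_{k-1}(x_j)\le k-4$, so this value is exact by Lemma 8(1). In particular $j\ge1$, and $h(x_{j+1})$ was exact at the last move from $x_j$ in trial $k-1$.

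At that move and at the present one, all neighbors of $x_j$ have $u\le\ell+2$, and hence $g+h\le2k-6$. By Equation 1 they all tie in $f$, so TB and TB2 decide both moves. Since $h(x_{j+1})$ has not changed, $x_{j+1}$ is chosen again. This is a contradiction.

*Claim 2: If an update in trial $k$ raises $u(x_j)$ from $a$, then $a\ge2k+j-D-7$.*

We use induction on time. The first update of $x_j$ has $k=1$ and $a=0$, so the claim holds. For a later update, some neighbor $z$ had value $a-1$ at the previous update of $x_j$ and has since been raised from it. This happened in trial $k$, or possibly in trial $k-1$ if $z=x_{j+1}$. If $z=x_{j\pm1}$, the induction hypothesis gives the claim. Otherwise $z$ was entered in trial $k$ at a level $\ell\le a-1$, and Claim 1 gives
$$a-1\ge2\ell-\ell\ge2(k-4)-(D-j).$$

A change of $g(x_j)$ requires $a<j$, and hence $k\le D/2+3\le K+2$. States off the spine are not visited after trial $K$. ■

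On a tree, states behind the goal are never visited. Every other state off the spine lies in a dead end whose mouth is on the spine. Summing over these states, let
$$\Lambda:=\sum_v\lambda(v),\qquad M:=\sum_v\mu(v),\qquad E:=\sum_v(\mu(v)-sd(v))^+.$$
Then $\Lambda/2\le M\le\Lambda$ and $E\le M$.

**Theorem 4 (Moves on trees)**
*Under A1–5, let $T_L$, $T_F$, $T_R$ and $T$ be the numbers of moves in runs of LRTA\*, FALCONS, rounded FALCONS and any conservative rule, respectively. Then, with absolute constants,*
$$\begin{aligned}
T_L&=D^2+\Lambda+O(n),& T&\ge\tfrac12D^2+M-3n,\\
T_F&\le D^2+M+E+O(n),& T_R&\le\tfrac34D^2+M+O(n).
\end{aligned}$$
*Consequently,*
$$T\ge\tfrac12T_L-O(n),\qquad T_F\le2T_L+O(n),\qquad T_R\le\min\big(T_L,\ T+\tfrac14D^2\big)+O(n).$$
*The bounds on $T$ apply in particular to every complete ranking rule.*

**Proof:** For the lower bound we use the usual telescoping argument (cf. Ishida & Korf 1991). A move from $s$ to $s'$ increases $h(s)$ by at most $1+h(s')-h(s)$, where each value is read on arrival. The total increase in a trial is thus at most its number of moves. Hence $T\ge\sum_s h(s)$ at the end of the run. The spine contributes $D(D+1)/2$, and Theorem 2(2) covers the other states.

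For the three algorithms, Theorem 2 counts the moves off the spine. LRTA\* makes $D^2$ moves on the spine, by the proof of Theorem 3. The other two make $KD+2\sum_j b_j$, where $b_j$ counts the backward moves from $x_j$.

By Lemma 8(2), a backward move from $x_j$ occurs in a trial $k\ge j+2$. The preceding forward move to $x_j$ is greedy, so by Lemma 8(1) its level lies in $[j+1,\ D-j-1]$. By Lemma 3, the backward move leaves $h(x_j)$ above this level. Hence $b_j\le(D-2j)^+$, and $\sum_j b_j\le D^2/4$.

For rounded FALCONS, $x_{j-1}$ is saturated at each such backward move. Lemma 7 then gives $b_j\le(D-2j)^+/2+1$, and $\sum_j b_j\le D^2/8+D$. Since $KD=D^2/2+O(D)$, the bounds follow. ■

**Theorem 5 (Both factors are tight)**

1. *On the complete $b$-ary tree of depth $D$, with $b\ge2$, the start at the root and the goal at a leaf, $T_L=nD+O(n)$ and $T_F=nD/2+O(n)$.*
2. *There is a family of trees with $D\to\infty$ on which $T_L=(1+o(1))nD$ and $T_F=(2+o(1))nD$.*

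**Proof:**

**1.** At most $n/b^j$ states lie below $x_j$, so $\Lambda=nD-O(n)$. All but $O(\sqrt n)$ states satisfy $sd(v)\ge D/2$ and $\lambda(v)\ge D/2$. Each of these contributes $D/2$ to $M$ and nothing to $E$. Since $D=O(\log n)$, Theorem 4 gives both estimates.

**2.** Let $e:=\lfloor\sqrt D\rfloor$. Take a spine of length $D$ and attach $D$ copies of the following dead end to the start. It is a path of $e$ states whose last state has two children. One child is a leaf, and the other has a single child that is a leaf. Theorem 4 gives the estimate of $T_L$ and the upper bound on $T_F$.

All entries of FALCONS are greedy, since a detour into a top would require $D<1$. Every excursion into a leaf thus adds two, and its level is even.

Consider an excursion from the start at level $\ell$. Throughout it, $h(s_{start})=\ell+1$. Suppose it enters a leaf $v$ at a level $m\ge e+2$. Lemma 6 gives $sd(v)+m\le\ell+1$, and Corollary 1(3) gives the reverse inequality. The two leaves have start distances of opposite parity, so the excursion contains at most one such entry.

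Each leaf must reach the value $D-e-2$, and so has at least $(D-2e-5)/2$ such entries. Each path is therefore traversed in both directions at least $D-2e-5$ times. This gives $T_F\ge2eD(D-2e-5)=(2-o(1))nD$. ■

**Theorem 6 (Cycles)**
*There is a family of spaces satisfying A1–4, planar and of maximum degree three, with TB2 orderings shared by both algorithms, on which FALCONS makes $O(n)$ moves and LRTA\* makes $\Omega(n^{3/2})$.*

**Proof:** Let $D$ be a multiple of four, and let $r:=D/4+2$. First take the tree formed by a spine of length $D$ and a path of $D+1$ states attached to the start. Let $a_1$ be the leaf of this path and $b_0$ its parent. By Theorem 2, LRTA\* enters $a_1$ exactly $D/2$ times, and FALCONS at most $r$ times. As in Theorem 5, all these entries are greedy. By Lemmata 4 and 6, their levels are at most $D-1$.

Now add triangles $a_ib_ic_i$ and edges $b_ia_{i+1}$ for $1\le i\le r$. Let $a_{r+1}$ be the top of a path of $D^2$ states, so that $n=\Theta(D^2)$. Use the orderings
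$$a_i:\ (b_{i-1},b_i,c_i),\qquad b_i:\ (a_i,c_i,a_{i+1}),\qquad c_i:\ (a_i,b_i).$$

After an entry into $a_1$ at level $\ell$, we have $u(b_0)=\ell+1\le D\le\min(sd(b_0),gd(b_0))$. Every path to the new states passes through $b_0$. By Theorem 1, $g=h=u$ at $b_0$ and beyond it until the agent returns, so both algorithms move greedily there. The return sets $u(a_1)=\ell+2$, just as if $a_1$ were a leaf. Outside the new part, both algorithms therefore behave exactly as on the tree.

Consider the values of $(a_i,b_i,c_i,a_{i+1})$. After the first move from $b_{i-1}$ to $a_i$, the agent follows
$$a_i,\ b_i,\ c_i,\ a_i,\ b_{i-1}$$
and leaves the values $(2,1,2,0)$. Suppose a later move from $b_{i-1}$ to $a_i$ finds $(t+2,t+1,t+2,t)$. Then $h(b_{i-1})=t+3$, and the agent follows
$$a_i,\ b_i,\ a_{i+1},\ \dots,\ a_{i+1},\ b_i,\ a_i,\ c_i,\ a_i,\ b_{i-1}.$$
The greedy return from $a_{i+1}$ sets its value to $t+2$, and all four values end two higher than they began.

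Each triangle thus absorbs its first entry and passes on every later one. FALCONS never reaches $a_{r+1}$. It makes $O(D^2)$ moves on the tree and $O(r^2)$ among the triangles. LRTA\* enters the final path $D/4-2$ times, and by Lemma 4 each excursion costs $2D^2$ moves. ■

## References

Furcy, D., and Koenig, S. 2000a. Speeding up the convergence of real-time search. In *Proceedings of the National Conference on Artificial Intelligence*.

Furcy, D., and Koenig, S. 2000b. Speeding up the convergence of real-time search: Empirical setup and proofs. Technical Report GIT-COGSCI-2000/01, Georgia Institute of Technology.

Furcy, D., and Koenig, S. 2001. Combining two fast-learning real-time search algorithms yields even faster learning. In *Proceedings of the European Conference on Planning*.

Ishida, T., and Korf, R. 1991. Moving target search. In *Proceedings of the International Joint Conference on Artificial Intelligence*.

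Koenig, S., and Simmons, R. 1993. Complexity analysis of real-time reinforcement learning. In *Proceedings of the National Conference on Artificial Intelligence*.

Koenig, S.; Szymanski, B.; and Liu, Y. 2001. Efficient and inefficient ant coverage methods. *Annals of Mathematics and Artificial Intelligence* 31:41–76.

Korf, R. 1990. Real-time heuristic search. *Artificial Intelligence* 42(2-3):189–211.

Shue, L.-Y., and Zamani, R. 1993. An admissible heuristic search algorithm. In *Proceedings of the International Symposium on Methodologies for Intelligent Systems*.

Sturtevant, N., and Bulitko, V. 2016. Scrubbing during learning in real-time heuristic search. *Journal of Artificial Intelligence Research* 57:307–343.

Sturtevant, N.; Bulitko, V.; and Björnsson, Y. 2010. On learning in agent-centered search. In *Proceedings of the International Conference on Autonomous Agents and Multiagent Systems*.
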